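# The Worst-Case Learning Curve of Minimum Description Length Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the shortest interpolating program approaches its limiting error under random label noise, in the worst case and with the exact leading constant. The answer is the same in every universal language. For a $k$-bit target and $m$ samples, the finite-sample bound of Manoj and Srebro is attained when $m\ll k^2$. When $k^2\ll m\le 2^{o(k)}$, it can be improved by replacing $k$ with $2k/3$, and no further.

## 1 Introduction

The learning rule $\mathsf{MDL}(S)$ outputs a shortest program that agrees with all $m$ labels of the training set $S$. Suppose the labels come from a program $h^\star$ of at most $k$ bits and are flipped independently with probability $\alpha<1/2$. Manoj and Srebro [MS23] proved that the error of $\mathsf{MDL}$ then tends to $2\alpha(1-\alpha)$. Behind this limit is a finite-sample inequality. If $\widetilde L$ is the probability that the learned program disagrees with $h^\star$ on a fresh input, then under a mild condition on the inputs,

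$$D_{\mathsf{KL}}\big(\alpha\,\big\|\,\mathbb E\widetilde L\big)\le \frac{k+O(\log m)}{m}.\tag{1.1}$$

The error is therefore within $O(\sqrt{k/m})$ of its limit. Without interpolation one can converge much faster: minimizing the training error over programs of length at most $k$ gives error $\alpha+O(k/m)$ [MN06]. *Does interpolation really slow learning down, in addition to raising the limiting error? How far can (1.1) be improved?*

There is reason to expect a large improvement. The proof of (1.1) uses only the length of the learned program and the fact that it interpolates. For equality, $\mathsf{MDL}$ would have to track $h^\star$ while spending almost none of the $k$ available bits on describing it. It would also have to settle for a mediocre predictor in a language that can improve mediocre predictors by voting.

We show that (1.1) is nevertheless attained, constant included, as long as $m\ll k^2$. Once $m\gg k^2$ it is never attained, and the exact worst case is given by (1.1) with $2k/3$ in place of $k$. Both statements hold in every universal language. In particular, the worst-case rate is $\Theta(\sqrt{k/m})$.

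In Section 3 we construct the examples, by hiding noisy copies of $h^\star(X)$ among irrelevant input bits. In Section 4 we prove the improved upper bound. If $\mathsf{MDL}$ errs too much on some noise patterns, then votes of three programs compress most heavier patterns so well that it cannot keep doing so. The size of this vote is the source of the constant $2/3$.

The idea of misleading a learner with many independent mediocre classifiers is due to Grünwald and Langford [GL07]. Zhu and Srebro [ZS25] sharpened their analysis to obtain the exact limiting error of two-part codes, and [ZOS26] treats PAC-Bayes rules. Those lower bounds choose the prior together with the distribution. Here the language is given, and every short program must be ruled out. Harel et al. [HHV+24] extend the upper bounds of [MS23] to threshold networks, with a similar square-root term for random interpolating networks. We know of no earlier matching lower bound for (1.1), and no earlier improvement of it.

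**Notation.** Logarithms are base 2. We write $H(\cdot)$ and $D_{\mathsf{KL}}(\cdot\|\cdot)$ for entropy and divergence, with a number in $[0,1]$ standing for a Bernoulli law. For $\nu\in\{0,1\}^m$ of weight $|\nu|$, let $w_\beta(\nu)=\beta^{|\nu|}(1-\beta)^{m-|\nu|}$. For a vector $s$ and a set $T$, let $s_T=\prod_{i\in T}s_i$. Functions on $\{\pm1\}^N$ are extended multilinearly to $[-1,1]^N$, and hats denote their Fourier coefficients. Implicit constants may depend on $\alpha$, on the language, and on a fixed small parameter $\eta>0$, but not on the distribution.

## 2 Formal Setup and Main Results

We use the model of [MS23]. Inputs are infinite bit sequences, and a *predictor* is a program that returns a binary label on every input. The language is prefix-free and universal: it has a computable interpreter, and it simulates any other such language with a constant additive increase in length. Thus a fixed algorithm with a hard-coded $n$-bit string has length $n+O(\log n)$. Ties in $\mathsf{MDL}$ are broken by any fixed order.

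Fix $0<\alpha<1/2$. The sample $S$ consists of $m$ independent draws of $(X,Y)$, where $X$ is non-atomic and $Y=h^\star(X)\oplus\mathsf{Ber}(\alpha)$ with independent noise. Let $b(S)$ be the least $b$ for which the sampled inputs have distinct $b$-bit prefixes, and let $\log\bar b(m)=\mathbb E\log b(S)$. A predictor $f$ has error $L(f)=\Pr[f(X)\ne Y]$ and *flip rate* $\widetilde L(f)=\Pr[f(X)\neq h^\star(X)]$. These are related by

$$L(f)-2\alpha(1-\alpha)=(1-2\alpha)\big(\widetilde L(f)-\alpha\big).\tag{2.1}$$

**Definition.** A distribution as above is **admissible** for $(k,m)$ if $|h^\star|\le k$ and $\bar b(m)\le m$. The **worst-case excess error** is

$$\mathsf{Exc}(k,m)=\sup_{\text{admissible }\mathcal D}\ \mathbb E_{S\sim\mathcal D^m}\big[L(\mathsf{MDL}(S))\big]-2\alpha(1-\alpha).$$

For $u\ge0$, let $\delta(u)\in[0,\tfrac12-\alpha]$ be the solution of

$$D_{\mathsf{KL}}\big(\alpha\,\|\,\alpha+\delta(u)\big)=\min\{u,\,1-H(\alpha)\}.$$

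This function is continuous, and $\delta(u)\sim\sqrt{2\ln2\cdot\alpha(1-\alpha)\,u}$ as $u\to0$. Throughout, $m\to\infty$ and $k=k(m)$ satisfies $k\le m$ and $\log m=o(k)$.

**Theorem 2.1 (Up to $k^2$ Samples).** *In every universal language, if $m=o(k^2)$ then*

$$\mathsf{Exc}(k,m)=(1+o(1))\,(1-2\alpha)\,\delta\!\left(\frac km\right).$$

**Theorem 2.2 (Beyond $k^2$ Samples).** *In every universal language, if $k^2=o(m)$ then*

$$\mathsf{Exc}(k,m)=(1+o(1))\,(1-2\alpha)\,\delta\!\left(\frac{2k}{3m}\right).$$

*The inequality "$\ge$" holds without the assumption $k^2=o(m)$.*

Together with (2.4) below, the theorems give the rate in the whole range, and the entire learning curve when $m$ is proportional to $k$.

**Corollary 2.3.** *In every universal language, $\mathsf{Exc}(k,m)=\Theta(\sqrt{k/m})$. If $k/m\to\kappa>0$, the worst-case expected error of $\mathsf{MDL}$ converges to $2\alpha(1-\alpha)+(1-2\alpha)\delta(\kappa)$.*

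For example, take $\alpha=0.1$ and ten samples per bit of the target. The worst-case error tends to about $0.297$, whereas $2\alpha(1-\alpha)=0.18$.

**What we use from earlier work.** We need two results of [MS23]. First, if $J$ of the training labels are flipped, then

$$|\mathsf{MDL}(S)|\le\min\{k+mH(J/m),\ m\}+O(\log m+\log b(S)).\tag{2.2}$$

This is their Theorem 3.1, applied to the noise or directly to the labels. Second, their Lemma 4.2 gives

$$D_{\mathsf{KL}}\big(\alpha\,\|\,\mathbb E\widetilde L(\mathsf{MDL}(S))\big)\le \mathbb E|\mathsf{MDL}(S)|/m-H(\alpha).\tag{2.3}$$

By concavity of $H$, the right side of (2.3) is at most $\min\{k/m,1-H(\alpha)\}+O(\log m/m)$ for admissible distributions. Hence

$$\mathsf{Exc}(k,m)\le(1+o(1))(1-2\alpha)\,\delta(k/m).\tag{2.4}$$

It remains to prove both lower bounds and the upper bound in Theorem 2.2.

## 3 Constructing a Misleading Distribution

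**Overview and Intuition: How can a worse predictor be shorter?**

We add to the input many *hints*. These are bits that equal $h^\star(X)$ up to independent flips of rate $\beta>\alpha$. Among exponentially many hints, one will happen to reproduce the training noise. Its index takes about $mH(\alpha)+\Gamma$ bits, where $\Gamma=mD_{\mathsf{KL}}(\alpha\|\beta)$. If $\Gamma<k$, this is shorter than describing $h^\star$ and then the noise.

However, a universal language could recover $h^\star$ by a vote over the hints. We therefore hide them among fair coins, at density $2^{-\lambda}$. The interpolating hint now costs $\lambda+\Gamma$ bits beyond the noise entropy. A useful vote needs three hints, and finding them costs $3\lambda$ bits. The single hint wins if $\lambda+\Gamma<\min\{k,3\lambda\}$, which allows $\Gamma$ to approach $2k/3$.

To let $\Gamma$ approach $k$ we need $\lambda=o(k)$, so voting must be prevented in another way. We place the hints one at a time, avoiding positions that would let a program below a fixed length combine them. One length threshold suffices as long as the $\sqrt m$ fluctuations in the amount of noise are small compared with $k$.

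**Formal Results.** Write $U=\mathsf{MDL}(S)$ and $\mathbf X=(X_1,\dots,X_m)$. Let $\nu_i=Y_i\oplus h^\star(X_i)$ be the noise and let $J=|\nu|$. The *flip vector* of a predictor $f$ is $\nu^f=(f(X_i)\oplus h^\star(X_i))_{i\le m}$, so $f$ interpolates exactly when $\nu^f=\nu$. Define the *overhead*

$$R=|U|-\log(1/w_\alpha(\nu)).$$

For a set $\mathcal B$ of predictors let $\pi(\mathcal B)=\sum_{f\in\mathcal B}2^{-|f|}$, which is at most 1 by Kraft's inequality.

**Lemma 3.1.** *For every admissible distribution, every set $\mathcal B$ of predictors and every $t$,*

$$\Pr[U\in\mathcal B,\ R\le t]\le2^t\pi(\mathcal B),\tag{A}$$

$$\mathbb E\big(\widetilde L(U)-\alpha\big)^2=O(k/m).\tag{B}$$

*Proof.* Given $\mathbf X$, the map $\nu\mapsto U$ is injective, because $\nu=\nu^U$. So for any nonnegative function $\phi$,

$$\mathbb E\big[2^{-R}\phi(U,\nu)\mid\mathbf X\big]=\sum_\nu2^{-|U|}\phi(U,\nu)\le\sum_f2^{-|f|}\phi(f,\nu^f).$$

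Taking $\phi$ to be the indicator of $f\in\mathcal B$ gives (A).

For (B), take $\phi(f,\nu)=2^{m(|\nu|/m-\widetilde L(f))^2}$. For fixed $f$, the weight $|\nu^f|$ is binomial with mean $m\widetilde L(f)$, and integrating Hoeffding's inequality gives $\mathbb E\phi(f,\nu^f)\le3$. By Jensen's inequality and (2.2),

$$m\,\mathbb E\big(J/m-\widetilde L(U)\big)^2\le\mathbb ER+\log3\le k+O(\log m).$$

Since $\mathbb E(J/m-\alpha)^2\le1/m$, this proves (B). ∎

By (B) and Cauchy–Schwarz, an event of probability $o(1)$ contributes only $o(\sqrt{k/m})$ to $\mathbb E|\widetilde L(U)-\alpha|$. It therefore suffices, here and in Section 4, to bound $\widetilde L(U)$ with probability $1-o(1)$.

We now define the distributions, writing input bits and predictions as signs. Choose $d=k-O(\log k)$ so that every parity $\chi_a(x)=\prod_{i\in a}x_i$, $a\subseteq[d]$, has a program of length at most $k$. The parameters are a set $a$, a rate $\beta\in[\alpha,\frac12]$, and a vector $s\in\{-1,0,1\}^N$ with $N\le2^{m^2}$. Put $\theta=1-2\beta$.

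- The first $d$ even positions of $X$ hold a uniform $x\in\{\pm1\}^d$, and $h^\star(X)=\chi_a(x)$.
- The next $N$ even positions hold $z\in\{\pm1\}^N$. Given $x$, the $z_i$ are independent with means $\theta s_i\chi_a(x)$.
- All other positions are independent fair coins.

The odd positions ensure that $\bar b(m)=O(\log m)$, so the distribution is admissible. When $s_i\ne0$ we call the predictor $s_iz_i$ a *hint*. Its length is at most $\log i+c_0\log m$, where $c_0$ depends only on the language. Given $\nu$, the hints interpolate independently, each with probability $w_\beta(\nu)$.

For $G:\{\pm1\}^N\to[-1,1]$, define

$$\Phi_G(s)=G(\theta s)-\theta G(s)-(1-\theta)G(0)=\sum_{|T|\ge2}\big(\theta^{|T|}-\theta\big)\widehat G(T)\,s_T.\tag{3.1}$$

For a predictor $f$, let $f(x,z)\in[-1,1]$ be its output averaged over the remaining fair coins. Write $f(x,z)=\sum_{c,T}\widehat f(c,T)\chi_c(x)z_T$ and set

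$$G_f(v)=\mathbb E_x\big[\chi_a(x)\,f(x,\chi_a(x)v)\big].$$

Then

$$\widehat G_f(T)=\widehat f(a,T)\ \text{ for even }|T|,\qquad \widehat G_f(T)=\widehat f(\emptyset,T)\ \text{ for odd }|T|.\tag{3.2}$$

The next lemma says that a predictor can beat a hint only by correlating with the parity unaided or by combining hints.

**Lemma 3.2.** *If $|\widehat f(a,\emptyset)|\le1/m$ and $|\Phi_{G_f}(s)|\le1/m$, then $\widetilde L(f)\ge\beta-1/m$.*

*Proof.* The vector $\chi_a(x)z$ is independent of $x$ and has independent coordinates with means $\theta s_i$. Hence

$$1-2\widetilde L(f)=G_f(\theta s)=\theta G_f(s)+(1-\theta)\widehat f(a,\emptyset)+\Phi_{G_f}(s)\le\theta+2/m.\qquad∎$$

**Random Hints and the Lower Bound in Theorem 2.2.**

**Lemma 3.3.** *Let $\beta=\alpha+\delta\big((\frac23-\eta)k/m\big)$. For some admissible distribution, $\widetilde L(U)\ge\beta-1/m$ with probability $1-o(1)$.*

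*Proof.* Let $p=2^{-k/3}$ and $N=\lceil m\alpha^{-m}/p\rceil$. Draw $a$ uniformly. Draw the $s_i$ independently, equal to $+1$ or $-1$ with probability $p/2$ each and to $0$ otherwise. We compute probabilities jointly over $a$, $s$ and $S$.

Given $\nu$, each position independently holds an interpolating hint with probability $p\,w_\beta(\nu)\ge p\alpha^m$. With probability at least $1-e^{-m}$, one occurs among the first $\lceil m/(p\,w_\beta(\nu))\rceil\le N$ positions. In that case

$$R\le\frac k3+\log\frac{w_\alpha(\nu)}{w_\beta(\nu)}+O(\log m).$$

The middle term is a sum of $m$ independent terms. Its mean is $mD_{\mathsf{KL}}(\alpha\|\beta)\le(\frac23-\eta)k$, and its variance is $O(m(\beta-\alpha)^2)=O(k)$. So $R\le(1-\eta/2)k$ with probability $1-o(1)$.

The monomials $s_T$ are orthogonal, with $\mathbb Es_T^2=p^{|T|}$. By (3.1), (3.2) and Parseval's identity, every fixed $f$ satisfies

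$$\mathbb E_{a,s}\big[\widehat f(a,\emptyset)^2+\Phi_{G_f}(s)^2\big]\le\mathbb E_a\sum_{|T|\text{ even}}\widehat f(a,T)^2+p^3\sum_{|T|\text{ odd}}\widehat f(\emptyset,T)^2\le2^{-d}+2^{-k}.$$

Let $\mathcal B=\{f:\widetilde L(f)<\beta-1/m\}$, a set that depends on $(a,s)$. Lemma 3.2 and Markov's inequality give $\mathbb E_{a,s}\pi(\mathcal B)\le2m^22^{-d}$. Applying Lemma 3.1(A) for each $(a,s)$,

$$\Pr[U\in\mathcal B]\le o(1)+2^{(1-\eta/2)k}\cdot2m^22^{-d}=o(1).$$

Some fixed $(a,s)$ does at least as well as this average. ∎

The ratio $\delta((1-\eta)u)/\delta(u)$ tends to 1 as $\eta\to0$, uniformly over $0<u\le1$. So Lemma 3.3 and (2.1) give the lower bound in Theorem 2.2.

**Planted Hints and Proof of Theorem 2.1.** The following lemma places hints densely while preventing every function in a given family from combining them.

**Lemma 3.4.** *Let $\mathcal G$ be a nonempty finite family of functions $\{\pm1\}^N\to[-1,1]$. Let $p,\tau\in(0,1)$ satisfy $p\le\tau^2/8$ and $p|\mathcal G|\le\tau^2N/4$. Then some $s\in\{-1,0,1\}^N$ has at least $pN/2$ nonzero entries and satisfies*

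$$|\Phi_G(s)|\le2\tau\lceil\log(4|\mathcal G|/p)\rceil\qquad\text{for all }G\in\mathcal G.$$

*Proof.* Group the monomials of (3.1) by their largest index, so that

$$\Phi_G(s)=\sum_is_i\,D_{G,i}(s_1,\dots,s_{i-1}).$$

Choose $s_1,s_2,\dots$ in order. Call position $i$ *blocked* if $|D_{G,i}|>\tau$ for some $G\in\mathcal G$, and in that case set $s_i=0$. Otherwise let $s_i$ be $+1$ or $-1$ with probability $p/2$ each, and $0$ with the remaining probability. Given the past, $s_i$ has mean zero and second moment at most $p$, so Lemma A.1 in the Appendix applies.

*Few positions are blocked.* Since $\Phi_G$ has no terms of degree below 2, Lemma A.1 gives

$$\sum_i\mathbb ED_{G,i}^2\le\sum_{|T|\ge2}p^{|T|-1}\widehat G(T)^2\le p.$$

The expected number of blocked positions is thus at most $p|\mathcal G|/\tau^2\le N/4$. So the expected number of nonzero entries is at least $3pN/4$.

*Each $\Phi_G$ has an exponential tail.* We use the stopping-time argument familiar from the John–Nirenberg inequality. The partial sums $M_i=\Phi_G(s_1,\dots,s_i,0,\dots,0)$ form a martingale that starts at 0 and has steps of size at most $\tau$. Given $s_{\le i}$, the function

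$$v\mapsto G(\theta s_{\le i},\theta v)-\theta G(s_{\le i},v)$$

is bounded by 2 on the cube, so its squared coefficients sum to at most 4. Its nonconstant part, evaluated at $s_{>i}$, equals $M_N-M_i$. Lemma A.1 therefore gives $\mathbb E[(M_N-M_i)^2\mid s_{\le i}]\le4p$.

By the maximal inequality, from any history the martingale later moves a distance of at least $\tau$ with probability at most $4p/\tau^2\le1/2$. Restart each time it does so. Each completed move has size less than $2\tau$, so $\Pr[|M_N|>2\tau r]\le2^{-r}$ for every positive integer $r$.

Take $r=\lceil\log(4|\mathcal G|/p)\rceil$. The required bound then fails for some $G$ with probability at most $p/4$. Such outcomes contribute at most $pN/4$ to the expected number of nonzero entries. Hence some outcome satisfies all the bounds and has at least $pN/2$ nonzero entries. ∎

**Lemma 3.5.** *Suppose $m=o(k^2)$, and let $\beta=\alpha+\delta((1-\eta)k/m)$. For some admissible distribution, $\widetilde L(U)\ge\beta-1/m$ with probability $1-o(1)$.*

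*Proof.* Set

$$g=mH(\alpha)+(1-\tfrac34\eta)k,\qquad\tau=m^{-3},\qquad p=m^{-c_0-7},\qquad N=\lceil2m2^g/p\rceil.$$

Since $\mathbb E_a\widehat f(a,\emptyset)^2\le2^{-d}$ for every $f$, we can fix $a$ so that $\mathcal B=\{f:|\widehat f(a,\emptyset)|>1/m\}$ has $\pi(\mathcal B)\le m^22^{-d}$.

Let $\mathcal F$ be the set of predictors of length at most $\log N+c_0\log m$. It contains every possible hint, and $|\mathcal F|\le Nm^{c_0}$. For large $m$, Lemma 3.4 applies to $\{G_f:f\in\mathcal F\}$. It gives a vector $s$ with at least $m2^g$ hints such that

$$|\Phi_{G_f}(s)|\le O(\tau m)\le1/m\qquad\text{for all }f\in\mathcal F.$$

Both $\log w_\alpha(\nu)$ and $\log w_\beta(\nu)$ have variance $O(m)=o(k^2)$. So with probability $1-o(1)$,

$$\log(1/w_\beta(\nu))\le g\qquad\text{and}\qquad\log(1/w_\alpha(\nu))\ge mH(\alpha)-\eta k/4.$$

For such $\nu$, some hint interpolates with probability at least $1-e^{-m}$. Then $U\in\mathcal F$ and $R\le(1-\eta/2)k+O(\log m)$. By Lemma 3.1(A), the probability that this happens with $U\in\mathcal B$ is at most $2^{-\eta k/2+O(\log m)}=o(1)$. Thus $U\in\mathcal F\setminus\mathcal B$ with probability $1-o(1)$, and Lemma 3.2 applies. ∎

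Letting $\eta\to0$ in Lemma 3.5 matches (2.4) and proves Theorem 2.1. ∎

## 4 Improved Generalization

We now prove the upper bound in Theorem 2.2. Fix any admissible distribution and assume $k^2=o(m)$.

The plan is to show that the trade-off behind Lemma 3.3 is unavoidable. Suppose $\mathsf{MDL}$ often returns programs with overhead about $t$ and flip rate $\beta$, and let $\Gamma=mD_{\mathsf{KL}}(\alpha\|\beta)$. We show that these programs behave like hints hidden at density $2^{-(t-\Gamma)}$. A noisy vote of three of them has the correct flip rate. Such votes interpolate samples with slightly more noise at overhead $3(t-\Gamma)$. Since $t$ is at most about $k$, this is an improvement whenever $\Gamma>2k/3$.

**From Interpolators to Hints.** Let $I=[\alpha-m^{-1/5},\alpha+m^{-1/5}]$. A *type* is a triple $(j,n,\beta)$ in which $j$, $n$ and $m\beta$ are integers, $j/m$ and $\beta$ lie in $I$, and $1\le n\le m$. For a type, define

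$$\mathcal A=\{f:|f|=n,\ \beta\le\widetilde L(f)<\beta+1/m\},\qquad\lambda=n+\log\big(\beta^j(1-\beta)^{m-j}\big).$$

The type is *rich* for $\mathbf X$ if at least an $m^{-3}$ fraction of the vectors of weight $j$ are flip vectors of members of $\mathcal A$.

Let $\mathrm{maj}(q)=3q^2-2q^3$ and

$$\psi(\varepsilon,\beta)=(1-\varepsilon)\,\mathrm{maj}\big((1-\varepsilon)\beta+\varepsilon/2\big)+\varepsilon/2.$$

This is the flip rate of a majority of three independent voters of rate $\beta$, when each vote and then the outcome is replaced by a fair coin with probability $\varepsilon$. The function $\psi$ is Lipschitz, and $\psi(0,\alpha)<\alpha<\psi(1,\alpha)$. So there is a constant $c>0$ with the following property. For large $m$ and all $\beta,q\in I$, some $\varepsilon$ in $E=[c,1-c]\cap\frac1m\mathbb Z$ satisfies

$$\psi(\varepsilon,\beta)=q+O(1/m).\tag{4.1}$$

For a type and $\varepsilon\in E$, we compare two ways of generating a word $W\in\{0,1,*\}^m$.

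- Under the *ideal* law $P$, draw $m$ independent $\mathsf{Ber}(\beta)$ bits. Replace each by $*$ independently with probability $\varepsilon$.
- Under the *real* law $Q$, draw a uniform $n$-bit string and abort unless it belongs to $\mathcal A$. Take its flip vector on $\mathbf X$ and erase entries in the same way. This is a sub-probability measure that depends on $\mathbf X$.

**Lemma 4.1.** *With probability $1-O(1/m)$ over $\mathbf X$, for every rich type and every $\varepsilon\in E$, the set*

$$A=\{W:Q(W)\ge m^{-9}2^{-\lambda}P(W)\}$$

*satisfies $P(A)\ge m^{-4}$.*

*Proof.* Fix a type and $\varepsilon$. Let $Z(W)$ be the number of members of $\mathcal A$ whose flip vectors agree with the unerased entries of $W$. Let $w_\beta(W)$ be the $\mathsf{Ber}(\beta)$ probability of those entries. Then $Q(W)/P(W)=2^{-n}Z(W)/w_\beta(W)$, so

$$W\notin A\iff Z(W)\cdot\frac{\beta^j(1-\beta)^{m-j}}{w_\beta(W)}<m^{-9}.\tag{4.2}$$

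Draw $W\sim P$ independently of $\mathbf X$. If possible, choose uniformly a vector $V$ of weight $j$ that agrees with its unerased entries. With probability $1-o(1)$, the word has $(1-\varepsilon)\alpha m+o(m)$ ones and $(1-\varepsilon)(1-\alpha)m+o(m)$ zeros. So $V$ exists with probability at least $1/2$. Given that it exists, it is uniform among vectors of weight $j$, by permutation symmetry.

Let $F$ be the event that $V$ exists, is the flip vector of a member of $\mathcal A$, and $W\notin A$. Condition on $W$, on $V$, and on the inputs at unerased positions. This determines the $Z(W)$ candidate programs and whether $W\in A$. The remaining inputs are still independent draws. Each candidate therefore matches $V$ on them with probability at most

$$\Big(1+\frac1{m\beta}\Big)^m\cdot\frac{\beta^j(1-\beta)^{m-j}}{w_\beta(W)}.$$

The first factor is $O(1)$. A union bound and (4.2) give $\Pr[F]=O(m^{-9})$.

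There are at most $m^4$ choices of type and $\varepsilon$. By Markov's inequality, with probability $1-O(1/m)$ all of them satisfy $\Pr[F\mid\mathbf X]\le m^{-4}$. For a rich type, this gives $P(A)\ge\frac12m^{-3}-m^{-4}\ge m^{-4}$. ∎

**Describing Three Programs at the Length of One.** A *committee* consists of three $n$-bit strings and a table $r:\{0,1\}^b\to\{\mathsf{keep},0,1\}^4$. On an input, it runs the three strings as programs and looks up the input's $b$-bit prefix in $r$. It keeps or overwrites the three answers according to the first three entries, takes their majority, and keeps or overwrites the result according to the fourth.

In a *random committee*, the strings are uniform and independent. Each table entry is independently $\mathsf{keep}$ with probability $1-\varepsilon$, and a fair bit otherwise. Writing out a committee would take far too many bits, so we select it from a fixed list.

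**Lemma 4.2.** *From nonnegative integers $m,b,n,n',q,m\varepsilon$ with $n\le n'$, one can compute a list of*

$$M=2^q\big(mb+2(m+1)2^{n'}\big)$$

*committees with the following property. Take any $m$ inputs and any $B\subseteq\{0,1\}^m$ with $|B|\le2^{n'}$. Suppose that, with probability at least $2^{-q}$, a random committee consists of three predictors and labels the inputs by a vector in $B$. Then some listed committee does so too.*

*Proof.* A *test* consists of $m$ prefixes of length $b$, an arbitrary answer table $\{0,1\}^n\to\{0,1\}^m\cup\{\bot\}$, and a set $B$ of size at most $2^{n'}$. A committee passes if none of its strings is assigned $\bot$ and the labels computed from the tabulated answers lie in $B$. This can be checked without running any program.

There are at most $2^{mb+2(m+1)2^{n'}}$ tests. If a random committee passes a test with probability at least $2^{-q}$, then $M$ independent committees all fail it with probability at most $\exp(-M2^{-q})$. By a union bound, some list contains a passing committee for every such test. Exhaustive search finds the first such list.

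Actual inputs define one of these tests, with $\bot$ assigned to the strings that are not predictors. ∎

Naming an object as the first with a checkable property is the device used in [MS23], and earlier in [Muc02]. What matters here is the union bound over all answer tables. It costs almost nothing when $n\le n'$, and it makes the list independent of the distribution and of which programs halt.

Put $\sigma=\log m+\log b(S)$, which depends only on $\mathbf X$.

**Lemma 4.3.** *There is a constant $C$ such that the following holds for every $\mathbf X$ satisfying Lemma 4.1. Let $(j,n,\beta)$ be rich, and let $j'$ be an integer with $j'/m\in I$ and $\log\binom m{j'}\ge n$. Then less than an $m^{-3}$ fraction of the noise vectors of weight $j'$ lead to*

$$|U|>\log\binom m{j'}+3\lambda+C\sigma.$$

*Proof.* Let $B$ be the set of these vectors, and suppose $|B|\ge m^{-3}\binom m{j'}$. Choose $\varepsilon\in E$ as in (4.1), with $\psi(\varepsilon,\beta)=j'/m+O(1/m)$.

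Draw $W^1,W^2,W^3$ independently from $P$. In each coordinate, replace stars by fair coins, take the majority, and replace it by a fair coin with probability $\varepsilon$. The resulting vector $V$ has independent $\mathsf{Ber}(\psi(\varepsilon,\beta))$ entries. It has weight $j'$ with probability $\Omega(1/m)$, so $\Pr[V\in B]\ge m^{-5}$. By Lemma 4.1, $\Pr[W^1,W^2,W^3\in A]\ge m^{-12}$.

The pairs $\big((W^1_i,W^2_i,W^3_i),V_i\big)$ are independent and identically distributed. Every value in $\{0,1,*\}^3\times\{0,1\}$ has probability bounded below by a positive constant. Lemma A.2 therefore gives

$$\Pr[W^1,W^2,W^3\in A,\ V\in B]\ge m^{-O(1)}.\tag{4.3}$$

Now take a random committee with $b=b(S)$. The sampled prefixes are distinct, so their table entries are independent. Record the flip vector of each member, with a star wherever its answer is overwritten. On the event that all three members lie in $\mathcal A$, these words have law $Q\otimes Q\otimes Q$.

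XOR with $h^\star(X_i)$ commutes with majority and preserves fair coins. So, given the three words, the committee's flip vector has the same law as $V$. By (4.3) and the definition of $A$, the committee consists of predictors and has flip vector in $B$ with probability at least

$$\big(m^{-9}2^{-\lambda}\big)^3m^{-O(1)}\ge2^{-q},\qquad\text{for an integer }q=3\lambda+O(\log m).$$

Here $0\le q=O(m)$. Apply Lemma 4.2 with $n'=\lceil\log\binom m{j'}\rceil$ to the label vectors corresponding to $B$. Some listed committee is a predictor with flip vector in $B$. The list parameters and its index describe it in $\log\binom m{j'}+3\lambda+O(\sigma)$ bits. The implicit constant does not depend on $C$, so for large $C$ this contradicts the definition of $B$. ∎

**Proof of Theorem 2.2.** Since $\mathbb E\sigma\le2\log m$, we have $\sigma\le\sqrt{k\log m}=o(k)$ with probability $1-o(1)$. Call $\mathbf X$ *good* if it satisfies this bound and Lemma 4.1.

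Associate with the sample the triple $\big(J,\ |U|,\ \lfloor m\widetilde L(U)\rfloor/m\big)$. By (2.2), Lemma 3.1(B) and $k=o(\sqrt m)$, this triple is a type with probability $1-o(1)$.

Fix a good $\mathbf X$. Call a type $(j,n,\beta)$ *frequent* if it arises from at least an $m^{-3}$ fraction of the noise vectors of weight $j$. Frequent types are rich. There are at most $m^2$ types for each $j$, so an infrequent type arises with probability at most $1/m$.

For a frequent type, put

$$t=n-\log\binom mj,\qquad\Gamma=mD_{\mathsf{KL}}(j/m\,\|\,\beta).$$

Richness gives $2^n\ge m^{-3}\binom mj$. Together with (2.2) and the estimate $0\le mH(j/m)-\log\binom mj\le\log(m+1)$, this yields

$$-3\log m\le t\le k+O(\sigma),\qquad\lambda=n-mH(j/m)-\Gamma\le t-\Gamma.\tag{4.4}$$

Call a frequent type *bad* if $\Gamma\ge(\frac23+\eta)k$. Because $\alpha<1/2$, the quantity $\log\binom mj$ grows by at least a constant $c_1>0$ with each increment of $j$ in our range. Consider two bad types, with weights $j$ and $j'\ge j+2k/c_1$, and use primes for the second. Then

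$$\log\binom m{j'}\ge\log\binom mj+2k\ge n,$$

so Lemma 4.3 applies. The second type is frequent, so its length obeys the bound in that lemma. By (4.4), for large $m$,

$$t'\le3(t-\Gamma)+C\sigma\le t+2k-3\Gamma+O(\sigma)\le t-2\eta k.$$

All values of $t$ lie in an interval of length $(1+o(1))k$. So a sequence of bad types whose weights increase by at least $2k/c_1$ at each step has $O(1/\eta)$ terms. Choosing such a sequence greedily covers the weights of all bad types by $O(1/\eta)$ intervals of length $2k/c_1$.

The weight $J$ is independent of $\mathbf X$ and takes each value with probability $O(1/\sqrt m)$. A bad type therefore arises with probability $O(k/(\eta\sqrt m))=o(1)$.

We conclude that with probability $1-o(1)$, the sample has a type with $\Gamma<(\frac23+\eta)k$. Uniformly over $q,\beta\in I$,

$$D_{\mathsf{KL}}(q\|\beta)=(1+o(1))\frac{(q-\beta)^2}{2\ln2\cdot\alpha(1-\alpha)}.$$

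Also, $|J/m-\alpha|\le k^{1/4}/\sqrt m$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$|\widetilde L(U)-\alpha|\le(1+o(1))\,\delta\big((\tfrac23+\eta)k/m\big).\tag{4.5}$$

All the estimates are uniform over admissible distributions. Lemma 3.1(B) turns (4.5) into a bound in expectation. Applying (2.1) and letting $\eta\to0$ completes the proof. ∎

## 5 Tightness and Discussion

Under random label noise, interpolation has two costs. The limiting error rises from $\alpha$ to $2\alpha(1-\alpha)$, as shown in [MS23]. In addition, the worst-case distance from that limit is of order $\sqrt{k/m}$, compared with $O(k/m)$ for a learner that tolerates training errors.

**Beyond Program Length.** Theorem 2.2 cannot be deduced from the length bound (2.2) alone. In the construction of Section 3, make every position a hint, and consider the rule that returns the first interpolating one. Its flip rate is $\beta$, and its length is typically $mH(\alpha)+mD_{\mathsf{KL}}(\alpha\|\beta)$, up to the fluctuations of the noise. So the full allowance in (1.1) is available to other interpolating rules even when $m\gg k^2$. The factor $2/3$ comes from $\mathsf{MDL}$ having to compete with votes of programs like its own outputs.

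**The Transition.** Lemma 4.3 compares a sample with one that has $\Theta(k)$ more flipped labels. Both are typical only when $k$ is at most of order $\sqrt m$. For $m=\Theta(k^2)$, our results place the effective number of bits between $2k/3$ and $k$, and we have not determined the crossover.

**The Other Direction.** The bound (4.5) is two-sided. For $m\gg k^2$ it therefore also reduces, by the factor $\sqrt{2/3}$, how far below $2\alpha(1-\alpha)$ the error can be. We do not know whether deviations of order $\sqrt{k/m}$ occur in that direction.

**Scope of the Examples.** The distributions depend on $m$, as is usual for finite-sample lower bounds, and we do not address the regime $k=O(\log m)$. Their sampled inputs are distinguished by prefixes of length $O(\log m)$, but the hints are spread over $2^{\Theta(m)}$ positions. It remains open whether inputs of polynomial length can force the same rate. The random construction of Lemma 3.3 uses nothing about the behavior of individual programs, whereas the planted construction of Lemma 3.5 is tailored to the given language.

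**Summary.** For $\log m\ll k\le m$, the rate in the random label noise guarantee of [MS23] cannot be improved in any universal language. The constant implied by (1.1) is exact for $m\ll k^2$, and for $m\gg k^2$ it can be lowered by precisely the factor $\sqrt{2/3}$.

## References

[GL07] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.

[HHV+24] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 1986.

[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics* 34, 2006.

[MOS13] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis* 23, 2013.

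[MS23] N. S. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

[Muc02] An. A. Muchnik. Conditional complexity and codes. *Theoretical Computer Science* 271, 2002.

[ZOS26] X. Zhu, M. I. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

[ZS25] X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

## Appendix A: Probabilistic Inequalities

**Lemma A.1.** *Let $s_1,\dots,s_N$ be bounded random variables with $\mathbb E[s_i\mid s_{<i}]=0$ and $\mathbb E[s_i^2\mid s_{<i}]\le p$. Then every multilinear polynomial $F(s)=\sum_Tc_Ts_T$ satisfies*

$$\mathbb EF(s)^2\le\sum_Tp^{|T|}c_T^2.$$

*Proof.* Write $F=F_0+s_NF_1$, where $F_0$ and $F_1$ depend only on $s_{<N}$. Conditioning on $s_{<N}$ gives $\mathbb EF^2\le\mathbb EF_0^2+p\,\mathbb EF_1^2$. Induct on $N$. ∎

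The next lemma is a known form of reverse hypercontractivity; see [MOS13]. We include a short proof by sequential coupling, following the method of [Mar86].

**Lemma A.2.** *Let $\mu$ be a law on a finite set $\Omega_1\times\Omega_2$ that gives every point mass at least $c>0$, and let $\mu_1,\mu_2$ be its marginals. There is a constant $C=C(c)$ such that for all $m$, $A\subseteq\Omega_1^m$ and $B\subseteq\Omega_2^m$,*

$$\mu^m(A\times B)\ge\big(\mu_1^m(A)\,\mu_2^m(B)\big)^C.$$

*Proof.* We first show that any laws $P_1$ on $\Omega_1$ and $P_2$ on $\Omega_2$ have a coupling $P$ with

$$D_{\mathsf{KL}}(P\|\mu)\le C\big(D_{\mathsf{KL}}(P_1\|\mu_1)+D_{\mathsf{KL}}(P_2\|\mu_2)\big).\tag{A.1}$$

Let $\gamma=\|P_1-\mu_1\|_1+\|P_2-\mu_2\|_1$. If $\gamma\le c$, take

$$P=\mu+(P_1-\mu_1)\otimes\mu_2+\mu_1\otimes(P_2-\mu_2),$$

which is nonnegative and has the required marginals. If $\gamma>c$, take any coupling. In both cases $\|P-\mu\|_1\le2\gamma/c$. Bounding the divergence by the $\chi^2$ divergence gives $D_{\mathsf{KL}}(P\|\mu)\le4\gamma^2\log(e)/c^3$, and Pinsker's inequality yields (A.1).

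Now assume $A$ and $B$ are nonempty. Generate sequences with laws $\mu_1^m(\cdot\mid A)$ and $\mu_2^m(\cdot\mid B)$ one coordinate at a time. At each step, use (A.1) to couple the conditional laws of the two next letters, each given its own past. By the chain rule, the resulting joint law $P$ satisfies

$$D_{\mathsf{KL}}(P\|\mu^m)\le C\log\frac1{\mu_1^m(A)\,\mu_2^m(B)}.$$

Since $P$ is supported on $A\times B$, the left side is at least $\log\big(1/\mu^m(A\times B)\big)$. ∎
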